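# The limit of Dirichlet process posteriors for the Bradley-Terry model in random environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players with i.i.d. strengths of unknown distribution $\pi$ stand in a line, each meets the next one, and the winners are recorded. Le Corff, Lerasle and Vernet proved that posterior distributions concentrate in this model for a Kullback-Leibler risk. We ask what the posterior distribution of $\pi$ itself converges to. We consider Bradley-Terry games and a class of Dirichlet process priors containing all those with a Gamma base measure. For every compactly supported true distribution, the posterior converges almost surely to a nondegenerate limit, which we identify. The data determine the eigenvalues of an integral operator attached to $\pi$. The Dirichlet process is a Gibbs measure in the remaining spectral coordinates, and the limit is the unique Gibbs measure with the true eigenvalues. For a two-parameter family of Dirichlet processes, the remaining coordinates are exactly i.i.d. Gamma variables, independent of the data.

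## 1 Introduction

This paper is about Bayesian inference from very few comparisons per individual. In the Bradley-Terry model [6], player $i$ has a strength $V_i>0$, and the outcome $x\in\{0,1\}$ of a game between $i$ and $j$ has probability
$$
\mathsf K(x,V_i,V_j)=\frac{V_i^xV_j^{1-x}}{V_i+V_j}.\tag{1}
$$
In random environment [9], the strengths are i.i.d. and their distribution $\pi$ is the object of interest. Risk bounds for its maximum likelihood estimator were proved in [10]. Le Corff, Lerasle and Vernet [12] studied the chain in which player $i$ meets only $i-1$ and $i+1$. They obtained posterior concentration rates for a Kullback-Leibler risk, designed a sampler for priors built on the Dirichlet process, and used it to predict the final table of a championship.

The Kullback-Leibler risk only compares distributions of the observations, whereas the final table depends on $\pi$ itself. It is therefore natural to ask for the limit of the posterior distribution of $\pi$. For the kernel (1), the observations depend on $\pi$ only through a sequence of eigenvalues $\lambda(\pi)$. The answer is then governed by the way the prior spreads its mass along the level sets of $\lambda$.

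In regular partially identified models, the posterior approaches the prior conditioned on the identified parameter [13, 16]. This principle does not settle our question. The level sets of $\lambda$ are nonlinear and in general infinite-dimensional. Moreover, a conditional distribution is only defined for prior-almost every value of $\lambda$, which says nothing about a given true distribution.

We complete $\lambda$ into coordinates $(\lambda,d)$ for $\pi$ and obtain three results.

- Under a Dirichlet process prior and under all its posteriors, the conditional distribution of each $d_j$ given the other coordinates is explicit (Theorem 3).
- These conditional distributions and the true eigenvalues determine a unique probability measure, which is the almost sure limit of the posterior (Theorem 6).
- For a self-consistent correction of the Gamma base measure, the $d_j$ are i.i.d. Gamma variables, a priori and a posteriori (Corollary 9).

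In particular, the posterior never contracts, even up to the choice of scale. It always keeps a positive mass on leagues split into two tiers, one of which almost always beats the other.

Several tools come from other fields. The coordinates are those of the spectral map of Pushnitski and Treil [17] for positive Hankel operators. For finitely many atoms they are action-angle variables of Ruijsenaars [18], who proved that such changes of variables preserve volume. Bogomolny, Giraud and Schmit [3] used this property to compute eigenvalue distributions of random Lax matrices. The closest result to Corollary 9 that we know of is due to Nakano, Trinh and Trinh [14]. They show that certain random Jacobi matrices, high temperature limits of those of [11], have a Dirichlet process as spectral measure. We use the same kind of limit with a different interaction. We have not found Theorems 3 and 6 or their corollaries in the literature.

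Our results concern the kernel (1) and a Dirichlet process placed directly on $\pi$. We make no claim about the mixture priors or the model with ties that are also considered in [12].

Section 2 introduces the model and the coordinates. Section 3 states the main results and gives examples of priors. Section 4 contains two explicit computations. Most proofs are in the appendices.

## 2 Setting

Let $\Pi$ be the set of probability measures on $(0,\infty)$ with finite mean, equipped with the Wasserstein distance $\mathcal W_1$. Under $\mathbb P_\pi$, the variables $(V_i)_{i\ge1}$ are i.i.d. with distribution $\pi$. Given them, the $(X_i)_{i\ge 1}$ are independent and $X_i$ has distribution $\mathsf K(\cdot,V_i,V_{i+1})$. The true distribution is $\pi_\star\in\Pi$.

The prior is the Dirichlet process $\mu=\mathrm{DP}(cG)$, with $c>0$ and $G\in\Pi$. The posterior is
$$
\mu(\mathrm d\pi\mid x_{1:n})\propto \mathbb P_\pi(X_{1:n}=x_{1:n})\,\mu(\mathrm d\pi).
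$$

Let $T_\pi$ be the integral operator on $\mathrm L^2(\pi)$ with kernel
$$
k(u,v)=\frac{2\sqrt{uv}}{u+v},
$$
and let $N(\pi)\in\{1,2,\dots,\infty\}$ be the size of the support of $\pi$. By Lemma 11, $T_\pi$ has an orthonormal basis of eigenfunctions $(\phi_j)_{j\le N(\pi)}$, with eigenvalues $\lambda_1>\lambda_2>\dots>0$ of sum one. We call $\lambda=\lambda(\pi)$ the *spectrum* of $\pi$, complete it with zeros when $N(\pi)<\infty$, and write $\lambda^\star=\lambda(\pi_\star)$. For $j\le N(\pi)$, set
$$
d_j=\int u\,\phi_j(u)^2\,\pi(\mathrm du),\qquad t_j=\log d_j .
$$
For two positive sequences $u,w$ of the same length, define the matrix
$$
\mathsf C(u,w)=\big(\sqrt{w_iw_l}\;k(u_i,u_l)\big)_{i,l}.
$$
When the length is finite, Cauchy's determinant formula gives
$$
\det\mathsf C(u,w)=\Delta(u)\prod_iw_i,\qquad \Delta(u)=\prod_{i<l}\Big(\frac{u_i-u_l}{u_i+u_l}\Big)^2.\tag{2}
$$

**Proposition 1.** *The map $\pi\mapsto(\lambda,d)$ is a bijection from $\Pi$ onto the pairs of positive sequences of the same finite or infinite length such that $\lambda$ is strictly decreasing, $\sum_j\lambda_j=1$ and $\sum_j\lambda_jd_j<\infty$. This map and its inverse $\Psi$ are measurable. The measure $u\,\pi(\mathrm du)$ is the spectral measure of (the Friedrichs extension of) $\mathsf C(\lambda,d)$ at the vector $(\sqrt{\lambda_jd_j})_j$.*

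This is essentially the trace class case of [17, Theorems 2.1, 2.6 and 2.8]. A short proof is included in Appendix B.

**Proposition 2.** *Let $a_0=a_1=1$ and $a_r(\pi)=\mathbb P_\pi(X_1=\dots=X_{r-1}=1)$ for $r\ge2$. Then, as power series,*
$$
\sum_{r\ge0}a_r(\pi)z^r=\prod_j\frac{2+\lambda_jz}{2-\lambda_jz}=\exp\Big(2\sum_{r\text{ odd}}\frac{(z/2)^r}{r}\sum_j\lambda_j^r\Big).\tag{3}
$$
*Each probability $\mathbb P_\pi(X_{1:n}=x_{1:n})$ is a polynomial in the odd power sums of $\lambda(\pi)$.*

*Proof.* See Appendix B. ∎

Run generating functions of this kind are familiar for descent processes and other one-dependent processes, see [5].

## 3 Limit of the posterior distribution

### 3.1 Main results

Define the integrable function
$$
\kappa(x)=-\log\tanh^2(x/2)=4\sum_{r\text{ odd}}\frac{e^{-r|x|}}{r}.\tag{4}
$$
The prior is assumed to satisfy the following condition.

**H1** Under $G$, $\log u$ has a positive and bounded density $g$. The function
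$$
U(u)=-\log g(\log u)-c\,(\kappa*g)(\log u)
$$
is continuously differentiable. There exist $s>0$, $\alpha\in(0,1)$ and $B\ge1$ such that, for all $u>0$,
$$
|uU'(u)+s|\le B(u^\alpha+u),\qquad uU'(u)\ge u/B-B.
$$

For $j\le N(\pi)$, let $\pi^{j,t}$ be obtained from $\pi$ by replacing $d_j$ with $e^t$ and keeping the other coordinates. Define
$$
S_j(\pi)=\int uU'(u)\,\phi_j(u)^2\,\pi(\mathrm du),\qquad \rho_j(t\mid\pi)\propto\exp\Big(-\int_0^tS_j(\pi^{j,r})\,\mathrm dr\Big).\tag{5}
$$
By Lemma 14, $\rho_j(\cdot\mid\pi)$ can be normalized to a probability density on $\mathbb R$. It does not depend on $d_j$.

A probability measure on $\Pi$ is called a *Gibbs measure* if $N(\pi)$ is almost surely constant and, for every $j\le N(\pi)$, the conditional distribution of $t_j$ given $\lambda$ and $(d_l)_{l\ne j}$ has density $\rho_j(\cdot\mid\pi)$.

**Theorem 3.** *Under H1, $\mathrm{DP}(cG)$ is a Gibbs measure. So is $\mu(\cdot\mid x_{1:n})$, for all $n$ and $x_{1:n}$.*

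*Proof.* See Section A.1. ∎

Two more ingredients are needed to find the limit. The first one is that the spectrum is learnt.

**Proposition 4.** *Under H1, for every $\pi_\star\in\Pi$, $\mathbb P_{\pi_\star}$-almost surely,*
$$
\int\|\lambda(\pi)-\lambda^\star\|_1\,\mu(\mathrm d\pi\mid X_{1:n})\longrightarrow0 .
$$

*Proof.* See Section A.2. ∎

The second one is a uniqueness property. It uses the following assumption, which is equivalent to the lower bound on $\mathsf K$ required in [12], imposed here only on the support of $\pi_\star$.

**H2** The support of $\pi_\star$ is contained in a compact subset of $(0,\infty)$.

**Proposition 5.** *Under H1 and H2, there is at most one Gibbs measure under which $\lambda=\lambda^\star$ almost surely.*

*Proof.* See Section A.3. ∎

For a spectrum $\lambda$ with at least $J$ positive terms, set
$$
H_J(\lambda,d)=\operatorname{tr}U\big(\mathsf C(\lambda_{1:J},d_{1:J})\big),\qquad \nu_J^\lambda(\mathrm dt_{1:J})\propto e^{-H_J(\lambda,d)}\,\mathrm dt_{1:J}.\tag{6}
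$$
Let $\lambda^{[J]}=\lambda_{1:J}/\sum_{j\le J}\lambda_j$, and let $\mu_J^\lambda$ be the distribution of $\Psi(\lambda^{[J]},d_{1:J})$ when $t_{1:J}\sim\nu_J^\lambda$.

**Theorem 6.** *Under H1 and H2, there is a unique Gibbs measure $\mu^\star$ under which $\lambda=\lambda^\star$. Moreover, $\mathbb P_{\pi_\star}$-almost surely,*
$$
\mu(\cdot\mid X_{1:n})\longrightarrow\mu^\star\quad\text{weakly on }(\Pi,\mathcal W_1).
$$
*If $N(\pi_\star)=J<\infty$, then $\mu^\star=\mu_J^{\lambda^\star}$. Otherwise, $\mu^\star$ is the weak limit of $\mu_J^{\lambda^\star}$ as $J\to\infty$.*

*Proof.* See Section A.4. ∎

The next statement quantifies what is never learnt. For $p,\varepsilon\in(0,1)$, let $\mathsf A(p,\varepsilon)$ be the set of $\pi\in\Pi$ such that, for some $r>0$,
$$
\pi\big((0,r)\big)>1-p-\varepsilon\quad\text{and}\quad\pi\big((r/\varepsilon,\infty)\big)>p-\varepsilon .
$$
In such a league, a player of the upper tier beats a player of the lower tier with probability at least $1-\varepsilon$.

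**Corollary 7.** *Assume H1.*

*(i) For all $n$, all $x_{1:n}$ and every interval $I$,*
$$
\mu\big(\log(d_1/d_2)\in I\mid x_{1:n}\big)\le B|I|.
$$

*(ii) For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that, for every $\pi_\star\in\Pi$ other than a point mass, $\mathbb P_{\pi_\star}$-almost surely,*
$$
\liminf_n\mu\big(\mathsf A(\lambda_1^\star,\varepsilon)\mid X_{1:n}\big)\ge\delta .
$$

*Proof.* See Section A.5. ∎

The ratio $d_1/d_2$ is continuous on $\{N(\pi)\ge2\}$ and is unchanged when all strengths are multiplied by a constant. Hence, by (i), no sequence of observations makes the posterior contract to a nondegenerate distribution, even up to scale.

### 3.2 Examples of prior distributions

**Gamma base measures.** Gamma distributions are the usual priors for Bradley-Terry strengths [8].

**Corollary 8.** *If $G$ is a Gamma distribution, H1 holds for every $c>0$. Theorems 3 and 6 and Corollary 7 therefore apply.*

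*Proof.* With shape $s$ and rate $b$, we have $g(x)\propto\exp(sx-be^x)$ and
$$
uU'(u)=bu-s-c(\kappa*g')(\log u).
$$
Take $\alpha=\min(s,1)/2$. Then $|g'(x)|\le C\min(1,e^{\alpha x})$ and $\int\kappa(x)e^{\alpha|x|}\mathrm dx<\infty$. Hence $|\kappa*g'(x)|\le C'\min(1,e^{\alpha x})$, which gives H1. ∎

**Self-consistent Gamma base measures.** For $c,s>0$, consider the equation
$$
G(\mathrm du)\propto u^{s-1}e^{-u}\exp\Big(2c\int\log\Big|\frac{u-v}{u+v}\Big|\,G(\mathrm dv)\Big)\mathrm du.\tag{7}
$$
For its solution the Gibbs measures factorize, and H2 is not needed.

**Corollary 9.** *Equation (7) has a unique probability solution $G_{c,s}$. It tends to $\mathrm{Gamma}(s,1)$ in total variation as $c\to0$. Let $\mu=\mathrm{DP}(cG_{c,s})$.*

*(i) Under the prior and under every posterior, the $(d_j)_{j\ge1}$ are i.i.d. $\mathrm{Gamma}(s,1)$ and independent of $\lambda$.*

*(ii) For every $\pi_\star\in\Pi$, the posterior converges weakly, $\mathbb P_{\pi_\star}$-almost surely, to the distribution of $\Psi(\lambda^\star,d)$, where the $d_j$ are i.i.d. $\mathrm{Gamma}(s,1)$.*

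*Proof.* Let $g_0(x)=\exp(sx-e^x)/\Gamma(s)$. Equation (7) says that $g$ is a fixed point of
$$
g\mapsto g_0e^{-c\kappa*g}/Z(g),
$$
where $Z(g)$ is the normalizing constant. By Jensen's inequality, $Z(g)\ge1/A$ with $A=\exp(c\|\kappa*g_0\|_\infty)$. The map therefore sends all densities into the closed convex subset $\mathcal C$ of $\mathrm L^1$ formed by the densities $g\le Ag_0$. It is continuous on $\mathcal C$. The functions $\kappa*g$, $g\in\mathcal C$, are uniformly bounded and equicontinuous, so the image of $\mathcal C$ is relatively compact. Schauder's theorem gives a fixed point, and $\|g-g_0\|_1\le2(A-1)$.

Two fixed points satisfy
$$
\int(g-\tilde g)\log(g/\tilde g)=-c\int(g-\tilde g)\,\kappa*(g-\tilde g)\le0,
$$
since $\kappa$ is positive definite by (4). Hence $g=\tilde g$.

For this base measure, $U(u)=u-s\log u$ up to a constant. So H1 holds, $S_j=d_j-s$ and $\rho_j=g_0$. Under any Gibbs measure, each $d_j$ is thus $\mathrm{Gamma}(s,1)$ and independent of the family of all other coordinates. Theorem 3 gives (i). The conclusion of Proposition 5 now holds for every $\lambda^\star$. The proof of Theorem 6 uses H2 only through this conclusion, which gives (ii). ∎

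## 4 Explicit computations

In this section, $\mu=\mathrm{DP}(cG_{c,s})$.

### 4.1 A league with two levels

Let $\pi_\star$ have two atoms of equal mass, and let $\theta_\star>1/2$ be the probability that a strong player beats a weak one. Then $\lambda^\star_1-\lambda^\star_2=2\sqrt{\theta_\star(1-\theta_\star)}$.

Under the limiting posterior, $\pi$ has two atoms, which are the eigenvalues of $\mathsf C(\lambda^\star,d)$. Let $\theta>1/2$ be the corresponding winning probability. By (2),
$$
\theta(1-\theta)=\frac{\det \mathsf C(\lambda^\star,d)}{(d_1+d_2)^2}=4\beta(1-\beta)\,\theta_\star(1-\theta_\star),\qquad\beta=\frac{d_1}{d_1+d_2}\sim\mathrm{Beta}(s,s).
$$
Hence $\theta>\theta_\star$ almost surely: the limiting posterior is certain that the gap between the two levels is larger than it really is. For $s=1$ and $\theta_\star=0.8$, the median of $\theta$ is $(1+\sqrt{0.52})/2\approx0.86$.

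### 4.2 The marginal likelihood for $s=1$

Let $\pi\sim\mu$ and $\zeta\sim\mathrm{Gamma}(c,1)$ be independent, and set $p_r=\zeta^r\sum_j\lambda_j^r$. Below, the summation indices $a,b,r$ are positive odd integers.

**Proposition 10.** *Let $s=1$. For every polynomial $F$ in $p_1,p_3,\dots$ and every $m\ge0$,*
$$
\mathbb E[p_{2m+1}F]=\mathbb E\Big[\Big(c\mathbf 1_{m=0}+2\sum_{a+b=2m}p_ap_b\Big)F+\sum_rr\,p_{r+2m}\frac{\partial F}{\partial p_r}\Big].\tag{8}
$$
*This recursion computes the marginal likelihood of any data set, as a rational function of $c$. In particular,*
$$
\int\mathbb P_\pi(X_1=\dots=X_n=1)\,\mu(\mathrm d\pi)=\frac1{(n+1)!}\prod_{j=1}^n\frac{c+j(j+1)/2}{c+j}.\tag{9}
$$

The product in (9) also appears in Borodin's measures on strict partitions [4, 15], and constraints of the form (8) are known for the Brézin-Gross-Witten model [1]. We do not use these connections.

*Proof.* Let $\pi_N$ be the approximation of $\pi$ built in Section A.1. Integrating (10) over $d$ and using (2), the vector $y=\zeta\lambda(\pi_N)$, in random order, has density proportional to $\Delta(y)\prod_jy_j^{c/N-1}e^{-y_j}$. Write $p_l$ for its power sums. Symmetrization gives
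$$
\sum_iy_i^{2m+1}\partial_i\log\Delta(y)=2\sum_{i\ne j}y_iy_j\frac{y_i^{2m}-y_j^{2m}}{y_i^2-y_j^2}=2\sum_{a+b=2m}p_ap_b-2m\,p_{2m}.
$$
Integration by parts along $\sum_iy_i^{2m+1}\partial_i$ has no boundary term. It yields (8) with $(c/N)p_{2m}$ in place of $c\mathbf 1_{m=0}$, where $p_0=N$. Letting $N\to\infty$ proves (8).

Give $p_r$ the degree $r$. Then (8) lowers the degree by one, so it determines all moments. Dividing a moment of degree $n$ by $\mathbb E\zeta^n=c(c+1)\cdots(c+n-1)$ and using Proposition 2 gives the marginal likelihoods.

Finally, apply (8) to the coefficients of
$$
Q(z)=\exp\Big(2\sum_rp_rz^r/r\Big)=\sum_{n\ge0}a_n(\pi)(2\zeta z)^n,
$$
multiply by $z^{2m}$ and sum over $m$. With $A=zQ'/Q$ and $q=\mathbb EQ$, this gives
$$
q'=\mathbb E\big[(2c+A^2+zA'+A)Q\big]=z^2q''+2zq'+2cq .
$$
The coefficients of $q$ thus satisfy $(n+1)q_{n+1}=(n(n+1)+2c)q_n$, which is (9). ∎

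## A Proofs of the main results

The lemmas used here are proved in Appendices B and C, which do not rely on this appendix.

### A.1 Proof of Theorem 3

**Gibbs measures with $N$ atoms.** Let $\gamma=c/N$. Draw $u=(u_1,\dots,u_N)$ from
$$
P_N(\mathrm du)\propto\Delta(u)^\gamma\prod_ie^{-U(u_i)}\frac{\mathrm du_i}{u_i}.
$$
Independently, draw i.i.d. $\mathrm{Gamma}(\gamma,1)$ variables $w_1,\dots,w_N$. Set $\zeta=\sum_iw_i$ and $\pi_N=\zeta^{-1}\sum_iw_i\delta_{u_i}$. Then $\zeta\sim\mathrm{Gamma}(c,1)$ is independent of $\pi_N$.

Order the atoms. By (2), the density of $(u,w)$ with respect to $\prod_i\mathrm du_i\,\mathrm dw_i/(u_iw_i)$ is proportional to
$$
\big(\det\mathsf C(u,w)\big)^\gamma\exp\Big(-\operatorname{tr}\mathsf C(u,w)-\sum_iU(u_i)\Big).
$$
The involution of Lemma 12 sends $(u,w)$ to $(y,d)=(\zeta\lambda(\pi_N),d(\pi_N))$ and preserves this reference measure. The $u_i$ are the eigenvalues of $\mathsf C(y,d)=\mathsf C(\lambda,d)$. Hence $(y,d)$ has distribution proportional to
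$$
e^{-H_N(\lambda,d)}\prod_jy_j^{\gamma}e^{-y_j}\frac{\mathrm dy_j}{y_j}\,\mathrm dt_j.\tag{10}
$$
Given $\lambda$, the vector $t$ therefore has distribution $\nu_N^\lambda$. By Lemma 14(ii), the distribution of $\pi_N$ is a Gibbs measure.

**Convergence to the Dirichlet process.** Let $G_N=N^{-1}\sum_i\delta_{u_i}$ and $x_i=\log u_i$. By the definition of $U$, $\mathrm dP_N/\mathrm dG^{\otimes N}=e^{-E_N}/Z_N$, where
$$
E_N=\gamma\sum_{i<l}\kappa(x_i-x_l)-c\sum_i\kappa*g(x_i)+\frac{cN}2\int(\kappa*g)\,g .
$$
The mean of $E_N$ under $G^{\otimes N}$ is $-(c/2)\int(\kappa*g)g\le0$. So $Z_N\ge1$ by Jensen's inequality.

Let $\kappa_m\le\kappa$ be the $m$-th partial sum in (4). It is bounded and positive definite, and $\eta_m=\|g\|_\infty\|\kappa-\kappa_m\|_1$ tends to $0$. Replacing $\kappa$ with $\kappa_m$ gives
$$
E_N\ge\frac{cN}2\iint\kappa_m\Big(\log\frac uv\Big)(G_N-G)(\mathrm du)(G_N-G)(\mathrm dv)-\frac c2\kappa_m(0)-cN\eta_m .
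$$
The double integral is nonnegative and $m$ is arbitrary, so $\mathrm dP_N/\mathrm dG^{\otimes N}\le e^{o(N)}$ uniformly. By Hoeffding's inequality, $G_N((r,\infty))\to G((r,\infty))$ in $P_N$-probability for every $r$.

Let $b=\|\kappa*g\|_\infty$. Under $P_N$, the conditional density of $x_1$ given the other points is proportional to
$$
g(x)\exp\Big(c\,\kappa*g(x)-\gamma\sum_{l\ge2}\kappa(x-x_l)\Big).
$$
This function is at most $e^{cb}g$, and its integral is at least $e^{-cb}$ by Jensen's inequality. Thus $\mathbb EG_N\le e^{2cb}G$, and dominated convergence gives
$$
\mathbb E\,\mathcal W_1(G_N,G)=\int_0^\infty\mathbb E\big|G_N((r,\infty))-G((r,\infty))\big|\,\mathrm dr\longrightarrow0 .
$$

Given $u$, $\pi_N$ has distribution $\mathrm{DP}(cG_N)$. Represent $\pi_N$ and $\pi\sim\mathrm{DP}(cG)$ by stick-breaking [20], with the same weights and with atoms coupled by quantiles. Then $\mathbb E\,\mathcal W_1(\pi_N,\pi)\le\mathbb E\,\mathcal W_1(G_N,G)\to0$.

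Since $N(\pi)=\infty$ almost surely, Lemma 15 shows that $\mathrm{DP}(cG)$ is a Gibbs measure. By Proposition 2, the density of a posterior with respect to the prior is a positive function of $\lambda$. It does not change the conditional distributions that define a Gibbs measure. ∎

### A.2 Proof of Proposition 4

We follow the method of Schwartz [19]. Write $\mathbb P_\pi(x_{1:n})$ for the likelihood and $L_n(\pi)=\mathbb P_\pi(X_{1:n})/\mathbb P_{\pi_\star}(X_{1:n})$.

**Denominator.** Fix $\varepsilon>0$ and $R>1$ with $\pi_\star([1/R,R])\ge1-\varepsilon$. Let $\bar u$ be the projection of $u$ on $[1/R,R]$. Split this interval into finitely many nondegenerate intervals $I_m$ of logarithmic length at most $\varepsilon$. The set
$$
\mathcal B=\{\pi:\ \pi(I_m)\ge e^{-\varepsilon}\pi_\star(\bar u\in I_m)\text{ for all }m\}
$$
has positive prior mass, since $G$ charges every interval.

The ratio $\bar u/\bar v$ lies between $1$ and $u/v$, so $\mathsf K(x,\bar u,\bar v)\ge\mathsf K(x,u,v)/2$. Also, $\log\mathsf K$ is $1$-Lipschitz in $\log u$ and in $\log v$. Let $R_n$ be the number of $i\le n+1$ such that $V_i\ne\bar V_i$. Each player takes part in at most two games. Hence, for all $\pi\in\mathcal B$,
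$$
L_n(\pi)\ge e^{-(3n+1)\varepsilon}\,\mathbb E_{\pi_\star}\big[4^{-R_n}\mid X_{1:n}\big]\ge e^{-(3n+1)\varepsilon}4^{-2\varepsilon n}\,\mathbb P_{\pi_\star}(R_n\le2\varepsilon n\mid X_{1:n}).
$$
The last probability tends to $1$ almost surely, because $\sum_n\mathbb P_{\pi_\star}(R_n>2\varepsilon n)<\infty$. As $\varepsilon$ is arbitrary, $\liminf_nn^{-1}\log\int L_n\,\mathrm d\mu\ge0$ almost surely.

**Numerator.** Fix $r\ge2$ and $\delta>0$, and let $\mathcal A=\{\pi:|a_r(\pi)-a_r(\pi_\star)|>2\delta\}$. The events
$$
\{X_{ir+1}=\dots=X_{ir+r-1}=1\},\qquad 0\le i<\lfloor n/r\rfloor,
$$
involve disjoint sets of players. Under $\mathbb P_\pi$ they are independent, with probability $a_r(\pi)$. Let $\Omega_n$ be the event that their frequency is within $\delta$ of $a_r(\pi_\star)$. Almost surely, $\Omega_n$ holds for all large $n$. By Hoeffding's inequality,
$$
\mathbb E_{\pi_\star}\Big[\mathbf 1_{\Omega_n}\int_{\mathcal A}L_n\,\mathrm d\mu\Big]=\int_{\mathcal A}\mathbb P_\pi(\Omega_n)\,\mu(\mathrm d\pi)\le e^{-2\delta^2\lfloor n/r\rfloor}.
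$$
By Markov's inequality and the Borel-Cantelli lemma, $\int_{\mathcal A}L_n\,\mathrm d\mu$ is almost surely exponentially small. So $\mu(\mathcal A\mid X_{1:n})\to0$ almost surely.

By (3), each odd power sum of $\lambda$ is a polynomial in the $a_r$, so it converges to its true value in posterior probability. The nonincreasing nonnegative sequences of sum at most one form a compact set for the product topology. On this set, the odd power sums of order at least $3$ are continuous and separate points. Hence $\lambda_j\to\lambda_j^\star$ in posterior probability for each $j$. To conclude, use $\|\lambda-\lambda^\star\|_1=2\sum_j(\lambda_j^\star-\lambda_j)_+$ and dominated convergence. ∎

### A.3 Proof of Proposition 5

We use a principle from one-dimensional statistical mechanics: uniqueness holds when the interaction across a sequence of cuts stays bounded [7]. Write $\lambda=\lambda^\star$ and $\nu_J=\nu_J^{\lambda}$. Identify a Gibbs measure with this spectrum with the distribution $\nu$ of $t$.

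**Conditional distribution of a block.** Almost surely, the conditional distribution of $t_{1:J}$ given $t_{>J}$ integrates $\partial_jf-fS_j$ to zero, for all $f\in C_c^1(\mathbb R^J)$ and $j\le J$. Suppose that $H\in C^1(\mathbb R^J)$ has gradient $(S_j)_{j\le J}$. Replacing $f$ with $fe^H$ shows that this conditional distribution is proportional to $e^{-H}\mathrm dt_{1:J}$. If $N(\pi_\star)=J<\infty$, Lemma 14(ii) then gives $\nu=\nu_J$. From now on, $N(\pi_\star)=\infty$.

**Choice of the cuts.** By H2, the function $\omega$ in (12) satisfies $|\omega|\le e^{-\eta/2}$ on the support of $\pi_\star$, for some $\eta>0$. Truncating (12) at rank $m$ gives $\lambda_{m+1}\le\int\omega^{2m}\mathrm d\pi_\star\le e^{-\eta m}$. Set $\tau_j=-\log\lambda_j\ge\eta(j-1)$ and
$$
\sigma_J=\sum_{j\le J<l}(\lambda_l/\lambda_j)^{\alpha/2}<\infty,\qquad \chi(\tau)=\sum_je^{-\alpha|\tau-\tau_j|/2}.
$$
If $\tau_J\le\tau<\tau_{J+1}$, then $\sigma_J\le\chi(\tau)^2$. Moreover, as $Y\to\infty$,
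$$
\int_0^Y\chi(\tau)\,\mathrm d\tau\le\frac4\alpha\sum_je^{-\alpha(\tau_j-Y)_+/2}=O(Y).
$$
Therefore $\liminf_J\sigma_J<\infty$.

**Interaction across a cut.** Let $h(u)=U(u)+s\log u$. By H1,
$$
|h(u)-h(v)|\le(B/\alpha)\big(|u^\alpha-v^\alpha|+|u-v|\big).
$$
We need three facts about positive semidefinite matrices $A,A'$, the trace norm $\|\cdot\|_1$ and an exponent $r\in(0,1]$.

- The $\ell^1$ distance between the ordered eigenvalues of $A^r$ and $A'^r$ is at most $\|A^r-A'^r\|_1$ [2, (IV.62)].
- $\|A^r-A'^r\|_1\le\operatorname{tr}|A-A'|^r$ [2, Theorem X.1.3].
- For $E=A-A'$, concavity gives $\operatorname{tr}|E|^r\le\sum_j\big((E^2)_{jj}\big)^{r/2}\le\sum_{j,l}|E_{jl}|^r$.

For $L>J$, take $A=\mathsf C(\lambda_{1:L},d_{1:L})$. Let $A'$ be its block diagonal part, with blocks $\{1,\dots,J\}$ and $\{J+1,\dots,L\}$. Put $W_{J,L}=\operatorname{tr}h(A)-\operatorname{tr}h(A')$. Since $k(\lambda_j,\lambda_l)\le2\sqrt{\lambda_l/\lambda_j}$, the three facts give
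$$
|W_{J,L}|\le\Theta_J:=\frac{4B}\alpha\sum_{r\in\{\alpha,1\}}\ \sum_{j\le J<l}\Big(d_jd_l\frac{\lambda_l}{\lambda_j}\Big)^{r/2}.
$$
By Lemma 14, $\mathbb E\,d_j\le B^2$ under both $\nu$ and $\nu_J$. Thus $\mathbb E\,\Theta_J\le8B^3\sigma_J/\alpha$ when $t\sim\nu$. The same bound holds when $t_{1:J}$ is replaced by an independent draw from $\nu_J$. In particular, for almost every $t_{>J}$, $\Theta_J$ is finite for all $t_{1:J}$. Fix such a $t_{>J}$.

By (2), $H_L-H_J-W_{J,L}$ does not depend on $t_{1:J}$. By Lemmas 13 and 14, for $j\le J$,
$$
\partial H_L/\partial t_j=S_j\big(\Psi(\lambda^{[L]},d_{1:L})\big)\longrightarrow S_j\big(\Psi(\lambda,d)\big)\qquad(L\to\infty).
$$
The convergence is locally bounded and the limit is continuous in $t_{1:J}$. So the increments of $W_{J,L}$ in $t_{1:J}$ converge. The function $W_J=\limsup_LW_{J,L}$ is therefore $C^1$, it satisfies $|W_J|\le\Theta_J$, and $H_J+W_J$ has gradient $(S_j)_{j\le J}$. By the first step,
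$$
\nu(\mathrm dt_{1:J}\mid t_{>J})\propto e^{-W_J}\,\nu_J(\mathrm dt_{1:J}).
$$

For probability measures $P$ and $Q\propto e^{-W}P$, one has $\mathrm{KL}(P,Q)+\mathrm{KL}(Q,P)=\int W\mathrm dP-\int W\mathrm dQ$. Let $\nu^{(J)}$ be the marginal distribution of $t_{1:J}$ under $\nu$. Convexity of the relative entropy yields
$$
\mathrm{KL}\big(\nu_J,\nu^{(J)}\big)\le16B^3\sigma_J/\alpha.\tag{11}
$$

**Conclusion.** The Gibbs measures with spectrum $\lambda$ are exactly the probability measures with this spectrum that are invariant, for every $j$, under the Markov kernel $\Gamma_j$ that resamples $t_j$ from $\rho_j$. If $\nu\neq\nu'$ are two of them, then $(\nu-\nu')_\pm\Gamma_j\ge(\nu-\nu')_\pm$, with equality because the masses agree. After normalization, we may thus assume that $\nu$ and $\nu'$ are mutually singular.

There are then events $A_J$ depending only on $t_{1:J}$ such that $\nu(A_J)\to0$ and $\nu'(A_J^c)\to0$. Recall that $P(A)\log(1/Q(A))\le\mathrm{KL}(P,Q)+\log2$. Along a subsequence where $\sigma_J$ is bounded, (11) applied to $\nu$ and to $\nu'$ gives both $\nu_J(A_J)\to0$ and $\nu_J(A_J^c)\to0$. This is a contradiction. ∎

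### A.4 Proof of Theorem 6

By Theorem 3 and Proposition 4, the sequence of posteriors almost surely satisfies the assumptions of Lemma 16. Each subsequence therefore has a further subsequence converging to a Gibbs measure with spectrum $\lambda^\star$. Such a measure thus exists, it is unique by Proposition 5, and the whole sequence converges to it.

By Lemma 14(ii), $\mu_J^{\lambda^\star}$ is a Gibbs measure with spectrum $(\lambda^\star)^{[J]}$. It equals $\mu^\star$ if $J=N(\pi_\star)$. If $N(\pi_\star)=\infty$, the argument above applies to the sequence $(\mu_J^{\lambda^\star})_J$. ∎

### A.5 Proof of Corollary 7

Statement (i) follows from Theorem 3 and the bound $\rho_1\le B$ of Lemma 14.

For (ii), let $M=\sum_{j\ge2}\lambda_jd_j$. By (14), $\pi=\sum_j\lambda_j\phi_j^2\pi$ is a mixture of probability measures with means $d_j$. By (13), the variance of $\phi_1^2\pi$ is
$$
\sum_{j\ge2}d_1d_j\,k(\lambda_1,\lambda_j)^2\le4d_1M/\lambda_1 .
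$$
The inequalities of Markov and Chebyshev give
$$
\pi\big((0,r)\big)\ge1-\lambda_1-M/r,\qquad\pi\big((d_1/2,\infty)\big)\ge\lambda_1-16M/d_1 .
$$
Taking $r=4B^2/\varepsilon$, we see that $\pi\in\mathsf A(\lambda_1^\star,\varepsilon)$ as soon as
$$
|\lambda_1-\lambda_1^\star|<\varepsilon/2,\qquad M\le2B^2,\qquad d_1>64B^2/\varepsilon^2 .
$$
The posterior mean of $M$ is at most $B^2$ by Lemma 14. With Proposition 4, the first two conditions have posterior probability at least $1/2-o(1)$. They do not involve $d_1$. Given them, by Lemma 14, the third has probability at least $\int_{\log(64B^2/\varepsilon^2)}^\infty\rho_->0$. ∎

## B Properties of the spectral coordinates

Let $\omega(u)=(u-1)/(u+1)$ and $f_m=(1-\omega^2)^{1/2}\omega^m$. Summing a geometric series gives
$$
k(u,v)=\sum_{m\ge0}f_m(u)f_m(v),\qquad\sum_{m\ge0}f_m^2=1.\tag{12}
$$
By the Weierstrass theorem, a finite signed measure $\sigma$ on $(0,\infty)$ such that $\iint k\,\mathrm d\sigma\,\mathrm d\sigma=0$ is therefore zero. Let $D$ be the multiplication by $u$ on $\mathrm L^2(\pi)$, and let $\xi(u)=\sqrt u$.

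**Lemma 11.** *Let $\pi$ be a finite measure on $(0,\infty)$ with a finite first moment. Then $T_\pi$ is positive and injective, its trace is the mass of $\pi$, and its eigenvalues are simple. With suitable signs for the $\phi_j$,*
$$
\langle\xi,\phi_j\rangle=\sqrt{\lambda_jd_j},\qquad\langle D\phi_j,\phi_l\rangle=\mathsf C(\lambda,d)_{jl}.\tag{13}
$$
*The measure $\pi$ is recovered from $(\lambda,d)$ as stated in Proposition 1. For $f\in\mathrm L^1(\pi)$ and $r\ge1$,*
$$
\sum_j\lambda_j^r\int f\phi_j^2\,\mathrm d\pi=\int f(u_1)\,k(u_1,u_2)\cdots k(u_r,u_1)\,\pi^{\otimes r}(\mathrm du).\tag{14}
$$

*Proof.* Positivity, injectivity and the value of the trace follow from (12). For bounded $f$, both sides of (14) equal $\operatorname{tr}(fT_\pi^r)$. The general case follows by monotone convergence.

We have $(u+v)k(u,v)=2\xi(u)\xi(v)$. Hence $|DT_\pi f|\le2\langle\xi,|f|\rangle\xi$, so $DT_\pi$ is bounded and eigenfunctions lie in the domain of $D$. For eigenfunctions $\phi,\phi'$ with eigenvalues $\ell,\ell'$, the same identity gives
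$$
(\ell+\ell')\langle D\phi,\phi'\rangle=2\langle\xi,\phi\rangle\langle\xi,\phi'\rangle .
$$
Since $\langle D\phi,\phi\rangle>0$, no eigenfunction is orthogonal to $\xi$. So the eigenvalues are simple, and (13) follows.

Let $f$ be orthogonal to all the $\phi_j$ in $\mathrm L^2((1+u)\pi)$, and consider the finite signed measure $\sigma=(1+u)f\pi$. The operator $T_\pi$ is bounded from $\mathrm L^2(\pi)$ to $\mathrm L^2((1+u)\pi)$, so $\int T_\pi f'\,\mathrm d\sigma=0$ for all $f'\in\mathrm L^2(\pi)$. Then $\int k(u,v)\sigma(\mathrm du)=0$ for $\pi$-almost every $v$, and $\sigma=0$.

The span of the $\phi_j$ is thus a form core for $D$. Hence $D$ is the Friedrichs extension of the matrix in (13). Its spectral measure at $\xi$ is $u\,\pi(\mathrm du)$. ∎

Let $\mathcal O_N=\{u_1>\dots>u_N>0\}\times(0,\infty)^N$. For $(u,w)\in\mathcal O_N$, let $\iota(u,w)=(\lambda,d)\in\mathcal O_N$ be the coordinates of the finite measure $\sum_iw_i\delta_{u_i}$, and set $O_{ij}=\sqrt{w_i}\,\phi_j(u_i)$. The next lemma goes back to [18]. We give a direct proof.

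**Lemma 12.** *The map $\iota$ is an analytic involution that preserves $\prod_i\mathrm du_i\,\mathrm dw_i/(u_iw_i)$. At fixed $\lambda$, $\partial\log u_i/\partial t_j=O_{ij}^2$.*

*Proof.* The matrix $O$ is orthogonal. By definition and by (13),
$$
O^{\top}\mathsf C(u,w)\,O=\operatorname{diag}(\lambda),\qquad O^\top\operatorname{diag}(u)\,O=\mathsf C(\lambda,d).
$$
The diagonal of $\mathsf C(u,w)$ is $w$, so the same relations read backwards give $\iota(\lambda,d)=(u,w)$. The map is analytic because the eigenvalues are simple.

Let $P_i$ be the $i$-th coordinate projection. The derivative of $\mathsf C=\mathsf C(u,w)$ in $\log w_i$ is $(P_i\mathsf C+\mathsf CP_i)/2$. First order perturbation gives $\partial\log\lambda_j/\partial\log w_i=O_{ij}^2$ at fixed $u$. By symmetry, $\partial\log u_i/\partial t_j=O_{ij}^2$ at fixed $\lambda$.

In logarithmic coordinates, the maps $(u,w)\mapsto(u,\lambda)$ and $(\lambda,d)\mapsto(u,\lambda)$ therefore have the same absolute Jacobian $|\det(O_{ij}^2)|$. Wherever it is nonzero, $\iota$ has absolute Jacobian one.

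This determinant is analytic on the connected set $\mathcal O_N$. It is not identically zero: if the $w_i$ are distinct and all ratios $u_i/u_{i+1}$ tend to infinity, then $(O_{ij}^2)$ tends to a permutation matrix. So it is nonzero on a dense set, and the result follows by continuity. ∎

**Lemma 13.** *(i) Let $\pi_m\to\pi$ in $\Pi$. Then $\lambda(\pi_m)\to\lambda(\pi)$ in $\ell^1$. If $j\le N(\pi)$ and $f$ is continuous on $(0,\infty)$ with $|f(u)|\le C(1+u)$, the functional $\int f\phi_j^2\,\mathrm d\pi$ is continuous at $\pi$.*

*(ii) Let $\pi_m\in\Pi$ have coordinates $(\lambda^m,d^m)$, and let $(\lambda,d)$ be a pair as in Proposition 1. If*
$$
\sum_j\big(|\lambda_j^m-\lambda_j|+|\lambda_j^md_j^m-\lambda_jd_j|\big)\to0,
$$
*then $\pi_m$ converges in $\Pi$ to a distribution with coordinates $(\lambda,d)$.*

*Proof.* (i) The right side of (14) is continuous in $\pi$. With $f=1$, the power sums of $\lambda(\pi_m)$ converge. Those of order at least $2$ are continuous and separate points on the compact set of nonincreasing nonnegative sequences of sum at most one. So $\lambda(\pi_m)$ converges coordinatewise, and in $\ell^1$ since all the sums equal one.

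For general $f$, the signed measures $\sum_j\lambda_j(\int f\phi_j^2\,\mathrm d\pi)\delta_{\lambda_j}$ on $[0,1]$ associated with the $\pi_m$ are bounded in total variation, and their moments converge by (14). So they converge weakly. Test them against a continuous function that isolates the simple eigenvalue $\lambda_j(\pi)$.

(ii) Expand $\xi$ by (13) and apply Markov's inequality to $\phi_j^2\pi_m$. For every finite $J$ not exceeding the length of $\lambda$, and for large $m$,
$$
\Big(\int_{u>R}u\,\mathrm d\pi_m\Big)^{1/2}\le R^{-1/2}\sum_{j\le J}d_j^m+\Big(\sum_{j>J}\lambda_j^md_j^m\Big)^{1/2}.
$$
So $(\pi_m)$ is relatively compact for $\mathcal W_1$ on $[0,\infty)$. Let $\pi+a\delta_0$ be a limit point, with $\pi$ carried by $(0,\infty)$. For $r\ge0$,
$$
\sum_j(\lambda_j^m)^{r+1}d_j^m=\langle\xi,T_{\pi_m}^r\xi\rangle=\int\sqrt{u_0u_r}\prod_{i=1}^rk(u_{i-1},u_i)\,\pi_m^{\otimes(r+1)}(\mathrm du).
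$$
The integrand is at most $u_0+u_r$, and it extends continuously by zero to the points with a zero coordinate. Passing to the limit, the spectral measure of $T_\pi$ at $\xi$ is $\sum_j\lambda_jd_j\delta_{\lambda_j}$.

The distinct numbers $\lambda_j$ are thus eigenvalues of $T_\pi$. They sum to $1$, while $\operatorname{tr}T_\pi=1-a$. Hence $a=0$ and $\pi$ has coordinates $(\lambda,d)$. By Lemma 11, the limit point is unique. ∎

*Proof of Proposition 1.* Lemma 11 gives injectivity, the reconstruction formula, and $\sum_j\lambda_jd_j=\int u\,\mathrm d\pi<\infty$. Finite pairs are attained by Lemma 12. For an infinite pair, apply Lemma 13(ii) to $\Psi(\lambda^{[J]},d_{1:J})$. This also exhibits $\Psi$ as a pointwise limit of measurable maps. The coordinates are measurable by Lemma 13(i). ∎

*Proof of Proposition 2.* Assume first that $\pi$ has finite support. Since $\mathsf K(1,u,v)=\frac12\sqrt{u/v}\,k(u,v)$, we have $a_r=\langle\xi,(T_\pi/2)^{r-1}D^{-1}\xi\rangle$ for $r\ge1$. The identity $(u+v)k(u,v)=2\xi(u)\xi(v)$ reads
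$$
D^{-1}T_\pi D=-T_\pi+2\langle\xi,\cdot\rangle D^{-1}\xi .
$$
The determinant formula for a rank one perturbation gives
$$
\det(I+zT_\pi/2)=\det(I-zT_\pi/2)\big(1+z\langle\xi,(I-zT_\pi/2)^{-1}D^{-1}\xi\rangle\big),
$$
which is (3). The coefficients on both sides of (3) are continuous in $\pi$, so (3) holds on all of $\Pi$.

For a finite set $A$ of indices, $\mathbb P_\pi(X_i=1,\ i\in A)$ is a product of numbers $a_r$, one for each maximal run in $A$. Inclusion-exclusion gives all other probabilities. ∎

## C Properties of Gibbs measures

Throughout this appendix, H1 holds. By Lemma 13, $d_j$ and $S_j$ are continuous on the open set $\{N(\pi)\ge j\}$, and $t\mapsto S_j(\pi^{j,t})$ is continuous.

**Lemma 14.** *(i) For $j\le N(\pi)$,*
$$
d_j/B-B\le S_j(\pi)\le-s+B(d_j^\alpha+d_j).\tag{15}
$$
*The density $\rho_j(\cdot\mid\pi)$ is well defined, $\rho_j\le B$, and $\int e^t\rho_j(t\mid\pi)\,\mathrm dt\le B^2$. Moreover, $\rho_j$ stochastically dominates the probability density*
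$$
\rho_-(t)\propto\exp\big(st-Be^{\alpha t}/\alpha-Be^t\big).
$$

*(ii) The function $e^{-H_J}$ is integrable in $t_{1:J}$, and $\partial H_J/\partial t_j=S_j(\Psi(\lambda^{[J]},d_{1:J}))$. Hence any distribution under which $N(\pi)=J$, and $t_{1:J}\sim\nu_J^\lambda$ given $\lambda$, is a Gibbs measure.*

*Proof.* (i) The probability measure $\phi_j^2\pi$ has mean $d_j$, so (15) follows from H1 and Jensen's inequality. Let $\rho_+(t)\propto\exp(Bt-e^t/B)$, under which $e^t$ has mean $B^2$. Then (15) says that
$$
(\log\rho_-)'\le(\log\rho_j)'\le(\log\rho_+)'.
$$
This gives integrability, and places $\rho_j$ between $\rho_-$ and $\rho_+$ in the likelihood ratio order. Integrating $\rho_j'\le B\rho_j$ from $-\infty$ gives $\rho_j\le B$.

(ii) By H1, $U(u)+s\log u\ge u/(2B)-C$. With (2), this gives $e^{-H_J}\le C_J\prod_jd_j^se^{-d_j/(2B)}$, which is integrable in $t_{1:J}$.

Since $k$ is homogeneous of degree zero, $H_J=\sum_iU(u_i)$, where the $u_i$ are the atoms of $\Psi(\lambda^{[J]},d_{1:J})$. By Lemma 12, $\partial H_J/\partial t_j=\sum_iu_iU'(u_i)O_{ij}^2=S_j$. ∎

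**Lemma 15.** *Let Gibbs measures $\mathsf Q_m$ converge weakly to $\mathsf Q$, under which $N(\pi)$ is almost surely equal to a constant $N$. Then $\mathsf Q$ is a Gibbs measure.*

*Proof.* Let $j\le L\le N$ with $L$ finite. Since $\{N(\pi)\ge L\}$ is open, it has full $\mathsf Q_m$-measure for large $m$. For $f\in C_c^1(\mathbb R)$ and $F$ bounded and continuous, integration by parts gives
$$
\int F\big(\lambda_{1:L},(d_l)_{l\le L,\,l\ne j}\big)\big(f'(t_j)-f(t_j)S_j\big)\,\mathrm d\mathsf Q_m=0 .
$$
The integrand is continuous on $\{N(\pi)\ge L\}$ and bounded by (15). So the identity also holds for $\mathsf Q$.

Let $P$ be the conditional distribution under $\mathsf Q$ of $t_j$ given the other coordinates. Use a monotone class argument and a countable dense family of functions $f$. Almost surely, for all $f\in C^1_c(\mathbb R)$,
$$
\int\big(f'(t)-f(t)S_j(\pi^{j,t})\big)P(\mathrm dt)=0 .
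$$
Replacing $f$ with $f/\rho_j$ shows that the measure $P/\rho_j$ has zero derivative. Hence $P$ has density $\rho_j$. ∎

**Lemma 16.** *Let $\mathsf Q_m$ be Gibbs measures with $\int\|\lambda-\lambda^\star\|_1\,\mathrm d\mathsf Q_m\to0$. Then a subsequence converges weakly to a Gibbs measure under which $\lambda=\lambda^\star$.*

*Proof.* Let $(\lambda^m,d^m)$ be the coordinates of $\pi_m\sim\mathsf Q_m$, with $d_j^m=1$ for $j>N(\pi_m)$. By Lemma 14(i), the $d^m$ are tight in $(0,\infty)^{\mathbb N}$. Passing to a subsequence and using Skorokhod's representation, we may assume that, almost surely, $\lambda^m\to\lambda^\star$ in $\ell^1$ and $d^m\to d$ coordinatewise.

By Fatou's lemma, $\mathbb E\,d_j\le B^2$, so $\sum_j\lambda_j^\star d_j<\infty$ almost surely. By Lemma 14(i) again,
$$
\limsup_m\mathbb E\sum_{j>J}\lambda_j^md_j^m\le B^2\sum_{j>J}\lambda_j^\star ,
$$
and the right side tends to $0$ as $J\to\infty$. Hence $\sum_j|\lambda_j^md_j^m-\lambda_j^\star d_j|\to0$ in probability. By Lemma 13(ii), $\pi_m\to\Psi(\lambda^\star,d)$ in probability. By Lemma 15, the distribution of this limit is a Gibbs measure. ∎
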